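\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bp}{\mathbb P}
\newcommand{\bb}{\mathbf B}
\newcommand{\ch}{\mathcal H}
\newcommand{\cm}{\mathcal M}
\newcommand{\cn}{\mathcal N}
\newcommand{\al}{\alpha}
\newcommand{\der}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

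\begin{document}

\title[The norm of the product L\'evy area]{The norm of the product L\'evy area above the Hermitian fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Hermitian fractional Brownian motion; product L\'evy area; Schatten classes; free stable laws; non-commutative fractional Brownian motion}

\subjclass[2020]{60B20, 60G22, 60L20, 46L54}

\begin{abstract}
Let $X^{(d)}$ be the $(d\times d)$-Hermitian fractional Brownian motion of Hurst index $H\in(\frac14,\frac12]$. Its canonical product L\'evy area is given by the random linear map $V\mapsto\int_0^1X^{(d)}_uV\,\mathrm dX^{(d)}_u$. This map is defined for all matrices $V$ at once, including those that depend on the whole path. We study its norm on the Schatten class $S_p$ as $d\to\infty$, for every $1\le p\le\infty$.

\smallskip

Almost surely, the norm stays bounded if and only if $\frac1{2H}<p<\frac1{1-2H}$, and for every other $p$ we give an exact equivalent. For $p=\infty$, the equivalent is $\frac1\pi\log d$ when $H=\frac12$ and $\ka\, d^{1-2H}$ when $H<\frac12$. The explicit constant $\ka$ is the first absolute moment of a free stable law of index $\frac1{2H}$.

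\smallskip

When $H<\frac12$, we also prove a dimension-free weak-type inequality at the endpoint $p=\frac1{2H}$, and we determine which tracial moments of the integral stay bounded when $V$ ranges over all contractions.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about the size, in high dimension, of the second-order object that underlies rough integration against the \textit{Hermitian fractional Brownian motion} (HfBm). Let $x(i,j)$ and $\tilde x(i,j)$, $i\ge j\ge1$, be independent real fractional Brownian motions of Hurst index $H$. The HfBm of size $d$ is the Hermitian matrix process $X^{(d)}$ such that
\[
X^{(d)}_t(i,j)=\frac{x_t(i,j)+\imath\,\tilde x_t(i,j)}{\sqrt{2d}}\quad(1\le j<i\le d)\ ,\qquad X^{(d)}_t(i,i)=\frac{x_t(i,i)}{\sqrt d}\ .
\]
For $H>\frac13$, Deya \cite{deya} constructs integrals of the form $\int A_u\,\mathrm dX^{(d)}_uB_u$ from the canonical \textit{product L\'evy area}
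\begin{equation}\label{def-T}
\mathbf X^{(d)}_{st}[U\otimes V]=U\,T^{(d)}_{st}(V)\ ,\qquad T^{(d)}_{st}(V):=\int_s^t\big(X^{(d)}_u-X^{(d)}_s\big)\,V\,\mathrm dX^{(d)}_u\ .
\end{equation}
The integral is defined entry by entry through the iterated integrals of Coutin and Qian \cite{coutin-qian}. These exist for $H>\frac14$, and they are Stratonovich integrals for $H=\frac12$.

\

The product L\'evy area was introduced by Deya and Schott for the free Brownian motion \cite{ds1}, and later extended to the non-commutative fractional Brownian motion \cite{ds3}. In both cases, the inserted element $V$ must belong to the past of the process. Victoir \cite{victoir} had shown that the free Brownian motion has no L\'evy area in the projective tensor product, and Chandra, Hairer and Peev \cite{chp} control arbitrary insertions by passing to a norm stronger than the operator norm. For matrices, it is pointed out in \cite{deya} that adaptedness can simply be dropped. Indeed $T^{(d)}:=T^{(d)}_{01}$ acts on a finite-dimensional space, so it is bounded, and $V$ may depend on the whole path. We ask what this costs when $d$ is large: \textit{what is the norm of $T^{(d)}$, and for which Schatten norms is it bounded in $d$?} To our knowledge, the question has not been considered before. We answer it for $H\in(\frac14,\frac12]$, in two stages.

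\

\noindent
$(i)$ For fixed $d$, we expand $T^{(d)}$ as a series in independent GUE matrices. The coefficients do not depend on $d$. They are the singular values $\si_m$ of the antisymmetric kernel of the fractional L\'evy area, and we prove that (Proposition \ref{prop:weyl})
\begin{equation}\label{def-beta}
\si_m\sim\beta\,m^{-2H}\ ,\qquad\beta:=\pi^{-2H}\,\Gamma(2H+1)\sin(\pi H)\ .
\end{equation}

\

\noindent
$(ii)$ We then let $d\to\infty$ (Theorem \ref{thm:main}). Almost surely, the norm of $T^{(d)}$ on the Schatten class $S_p$ stays bounded exactly when
\begin{equation}\label{window}
\frac1{2H}<p<\frac1{1-2H}\ .
\end{equation}
This range is $(1,\infty)$ for $H=\frac12$, and it shrinks to the point $p=2$ as $H\downarrow\frac14$. At its endpoints the norm is equivalent to $\beta(\log d)^{2H}$, and beyond them to an explicit multiple of a power of $d$. For the operator norm of matrices and $\frac14<H<\frac12$, the result reads
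\begin{equation}\label{intro-op}
\sup_{\|V\|_\infty\le1}\Big\|\int_0^1X^{(d)}_uV\,\mathrm dX^{(d)}_u\Big\|_\infty\sim\frac{\Gamma(2H+1)\sin(\pi H)}{\pi(1-H)(1-2H)\big(4H\sin\frac\pi{4H}\big)^{2H}}\;d^{1-2H}\ ,
\end{equation}
while for $H=\frac12$ the equivalent is $\frac1\pi\log d$. The growth in \eqref{intro-op} is entirely due to anticipation, since the norm of the integral has bounded expectation when the contraction $V$ is deterministic (Remark \ref{rk:deterministic}).

\

The constant in \eqref{intro-op} comes from the symmetric free stable law of index $\frac1{2H}$. For $H<\frac12$, this law describes the singular values of $T^{(d)}(V)$ for all matrices $V$ of rank $o(d)$ simultaneously. The closest earlier result is that of Dela Cruz and Oberhauser \cite{dco}, who obtain the absolute Cauchy law as the limit distribution of the singular values of the area matrix of a $d$-dimensional Brownian motion. It is the real analogue of the case where $H=\frac12$ and $V$ is one fixed projection of rank one. The norm of a random map on matrices also converges to a first absolute moment in \cite{nppz}, which treats the diamond distance between random quantum channels.

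Several of our tools are borrowed. The combination of stable weights, concentration and nets goes back, for vectors, to Johnson and Schechtman \cite{js} and Pisier \cite{pisier83}. Nets of low-rank matrices are used as in \cite{candes-plan}, and the approximation by compound Poisson matrix models is in the spirit of \cite{bg}.

\

Section \ref{sec:fixed} contains the results in fixed dimension, and Section \ref{sec:limit} the asymptotics. At the end of the latter, we show that \eqref{window} also appears for the non-commutative fractional Brownian motion.

\

We write $s_1(V)\ge s_2(V)\ge\dots$ for the singular values of $V$ and $\|V\|_p$ for their $\ell_p$-norm. For a linear map on matrices, $\|\cdot\|_{p\to q}$ is its norm from $S_p$ to $S_q$. The trace $\Tr$ is not normalized. The Ky Fan norm $\|V\|_{(R)}:=s_1(V)+\dots+s_R(V)$ is bounded by $\|V\|_1$ and by $\sqrt R\,\|V\|_2$. The constants $c,C$ are deterministic. They may depend on $H$ and on the Schatten exponents, but never on $d$, $R$ or $V$. The superscript $(d)$ is usually omitted.

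\section{The product L\'evy area in fixed dimension}\label{sec:fixed}

\textit{From now on $H\in(\frac14,\frac12]$, and we set $\al:=\frac1{2H}\in[1,2)$.}

\subsection{The area kernel}

Let $x$ be a real fractional Brownian motion of index $H$, and let $\ch$ be the closed real span of $(x_t)_{t\in[0,1]}$ in $L^2(\Omega)$. We identify $\ch\otimes\ch$ with the Hilbert--Schmidt operators on $\ch$. For $N=2^n$ and $0\le i<N$, set $y^n_i:=x_{(i+1)/N}-x_{i/N}$. The linear interpolation $x^{(n)}$ of $x$ along the points $i/N$ satisfies
\[
\int_0^1x^{(n)}_u\otimes\mathrm dx^{(n)}_u=\frac12\,x_1\otimes x_1+A_n\ ,\qquad A_n:=\frac12\sum_{i,j=0}^{N-1}\sgn(j-i)\,y^n_i\otimes y^n_j\ .
\]

\begin{proposition}\label{prop:weyl}
The sequence $A_n$ converges in Hilbert--Schmidt norm to an antisymmetric operator $A$, whose singular values $\si_m:=s_m(A)$ satisfy \eqref{def-beta}.
\end{proposition}

\begin{proof}
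The Gram matrix of $(y^n_i)_i$ is $N^{-2H}\Lambda$, where $\Lambda(i,j)=\rho(j-i)$ and
\[
\rho(k):=\tfrac12\big(|k+1|^{2H}+|k-1|^{2H}-2|k|^{2H}\big)\ .
\]
We have $\rho(0)=1$, $\rho(k)\le0$ for $k\neq0$, and $\sum_{|k|\le K}\rho(k)=(K+1)^{2H}-K^{2H}\ge0$. Hence $\|\Lambda\|_\infty\le\sum_k|\rho(k)|\le2$. From the identity
\[
A_{n+1}-A_n=\frac12\sum_{i=0}^{N-1}\big(y^{n+1}_{2i}\otimes y^{n+1}_{2i+1}-y^{n+1}_{2i+1}\otimes y^{n+1}_{2i}\big)
\]
we deduce that
\begin{equation}\label{dyadic}
\|A_{n+1}-A_n\|_\infty\le2^{-2H(n+1)}\ ,\qquad\rk(A_{n+1}-A_n)\le2^{n+1}\ .
\end{equation}
As $H>\frac14$, this gives the convergence, together with $\|A-A_n\|_\infty\le CN^{-2H}$. Setting $J(i,j):=\frac12\sgn(j-i)$, we obtain
\begin{equation}\label{sigma-N}
\big|N^{2H}\si_m-s_m(\Lambda^{1/2}J\Lambda^{1/2})\big|\le C\ ,\qquad1\le m\le N\ .
\end{equation}

Let $\vt_\ell:=(2\ell+1)\pi/N$ for $-N/2\le\ell<N/2$. The vectors $v_\ell:=N^{-1/2}(e^{\imath j\vt_\ell})_{0\le j<N}$ form an orthonormal basis, and summing two geometric series gives $Jv_\ell=\frac\imath2\cot(\vt_\ell/2)\,v_\ell$. The spectral density of the fractional Gaussian noise is \cite[Chapter 2]{beran}
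\[
f(\vt):=\sum_{k\in\mathbb Z}\rho(k)e^{\imath k\vt}=2\pi^{2H}\beta\,(1-\cos\vt)\sum_{k\in\mathbb Z}|\vt+2\pi k|^{-1-2H}\ .
\]
The positive matrix $\tilde\Lambda:=\sum_\ell f(\vt_\ell)v_\ell v_\ell^\ast$ has entries $\sum_{k\in\mathbb Z}(-1)^k\rho(j-i+kN)$. We use the Powers--St\o rmer inequality, and then bound the trace norm by the sum of the moduli of the entries:
\[
\|\Lambda^{1/2}-\tilde\Lambda^{1/2}\|_2^2\le\|\Lambda-\tilde\Lambda\|_1\le\sum_{k\in\mathbb Z}\min(|k|,N)\,|\rho(k)|=o(N)\ .
\]
For every $\ep>0$, the matrix $J$ is the sum of a matrix of rank at most $\ep N$ and a matrix of operator norm at most $C/\ep$. It follows that $\Lambda^{1/2}J\Lambda^{1/2}-\tilde\Lambda^{1/2}J\tilde\Lambda^{1/2}$ has only $o(N)$ singular values larger than $1$.

The singular values of $\tilde\Lambda^{1/2}J\tilde\Lambda^{1/2}$ are the numbers
\[
\tfrac12f(\vt_\ell)\,|\cot(\vt_\ell/2)|=\beta\,|\vt_\ell/\pi|^{-2H}+O(1)\ ,
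\]
and $|\vt_\ell/\pi|$ runs through $\frac1N,\frac1N,\frac3N,\frac3N,\dots$ Fix $\eta\in(0,\frac14)$. By \eqref{sigma-N} and Weyl's inequalities, uniformly in $m\in[\eta N,2\eta N]$,
\[
N^{2H}\si_m=(\beta+o(1))\,(N/m)^{2H}+O(1)\ ,
\]
where the $O(1)$ does not depend on $\eta$. Every large $m$ lies in such an interval for some $N=2^n$. Hence $\limsup_m|m^{2H}\si_m-\beta|\le C\eta^{2H}$, and we let $\eta\to0$.
\end{proof}

\subsection{A series representation}

By a GUE matrix we mean a matrix with the law of $X_1$. It can be written $d^{-1/2}g$, where $g$ is a standard Gaussian vector in the space of Hermitian matrices endowed with $\|\cdot\|_2$. The assignment $x_t\mapsto X_t$ extends to a continuous linear map $h\mapsto X(h)$ on $\ch$, which sends orthonormal families to independent GUE matrices. We write $A$ in normal form,
\[
A=\sum_{k\ge1}a_k\,(h_k\otimes h'_k-h'_k\otimes h_k)\ ,\qquad a_k=\si_{2k-1}=\si_{2k}\ ,
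\]
with $(h_k,h'_k)_{k\ge1}$ orthonormal, and we set $G_k:=X(h_k)$ and $G'_k:=X(h'_k)$.

For a sequence $\bb=(B_k)$ of deterministic matrices with $\sum_k\|B_k\|_2^2<\infty$, define
\[
\Phi(\bb):=\sum_{k\ge1}\big(G_kB_kG'_k-G'_kB_kG_k\big)\ .
\]
The terms are independent and centered, and $\E[G_k^2]$ is the identity. The series therefore converges almost surely and in $L^2$, with
\begin{equation}\label{phi-2}
\E\|\Phi(\bb)\|_2^2\le4\sum_k\|B_k\|_2^2\ .
\end{equation}
For a set $I$ of indices, let $L_I(V):=\sum_{k\in I}a_k(G_kVG'_k-G'_kVG_k)$, and put $L:=L_{[1,\infty)}$.

\begin{lemma}\label{lem:series}
Almost surely, for all $V,W\in\C^{d\times d}$,
\begin{equation}\label{series}
T(V)=\tfrac12X_1VX_1+L(V)\qquad\text{and}\qquad\Tr\big(W\,L(V)\big)=-\Tr\big(L(W)\,V\big)\ .
\end{equation}
\end{lemma}

\begin{proof}
By linearity we may fix $V$. Let $\mathcal I$ be the linear extension of $h\otimes h'\mapsto X(h)VX(h')$. If $Q$ is antisymmetric and of finite rank, its normal form and \eqref{phi-2} give $\E\|\mathcal I(Q)\|_2^2\le2\|Q\|_2^2\|V\|_2^2$. Hence $\mathcal I(A_n)\to L(V)$ in $L^2$. By the construction of \cite{coutin-qian}, $T(V)$ is the almost sure limit of $\frac12X_1VX_1+\mathcal I(A_n)$, and the first identity follows. The second one is the cyclicity of the trace.
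\end{proof}

\subsection{Gaussian estimates}

The first lemma collects two known facts, with their short proofs. Inequalities of type $(ii)$ are due to Haagerup and Thorbj\o rnsen \cite{ht}; see also \cite{pisier14}.

\begin{lemma}\label{lem:gauss}
$(i)$ For all $\ep\in(0,1]$ and $t\ge1$, with probability at least $1-e^{-td}$,
\[
\Big\|\sum_kG_kB_kB_k^\ast G_k\Big\|_\infty^{1/2}\le(1+\ep)\Big(\frac1d\sum_k\|B_k\|_2^2\Big)^{1/2}+C_\ep\sqrt t\,\sup_k\|B_k\|_\infty\ .
\]
In particular, $\E\|G_1\|_\infty^m\le C^m(1+m/d)^{m/2}$ for every $m\geq 1$.

\smallskip

\noindent
$(ii)$ Let $b\in\ell_2$ be a nonnegative sequence. With probability at least $1-e^{-d}$, one has $\|\sum_kb_kG_kVG'_k\|_2\le C\|b\|_{\ell_2}\|V\|_2$ for all $V$.
\end{lemma}

\begin{proof}
$(i)$ The left-hand side is the supremum of $(\sum_k|B_k^\ast G_k\xi|^2)^{1/2}$ over unit vectors $\xi\in\C^d$. For fixed $\xi$, this variable has second moment $\frac1d\sum_k\|B_k\|_2^2$. It is a Lipschitz function of the standard Gaussian vector $(\sqrt d\,G_k)_k$, with constant $d^{-1/2}\sup_k\|B_k\|_\infty$. We conclude by Gaussian concentration and a union bound over an $\frac\ep{1+\ep}$-net of cardinality at most $(C/\ep)^{2d}$.

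$(ii)$ By Fatou's lemma, it is enough to prove the following moment bound for finitely supported $b$. The map is unitarily equivalent to the Hermitian matrix $\sum_kb_kG_k\otimes\overline{G'_k}$. All the terms in Wick's formula are nonnegative, so that $0\le\E\Tr(G_{k_1}\cdots G_{k_{2d}})\le\E\Tr(G_1^{2d})$. Since $\sum_kb_kG_k$ has the law of $\|b\|_{\ell_2}G_1$,
\begin{align*}
\E\Tr\Big(\sum_kb_kG_k\otimes\overline{G'_k}\Big)^{2d}&=\sum_{k_1,\dots,k_{2d}}b_{k_1}\cdots b_{k_{2d}}\big(\E\Tr(G_{k_1}\cdots G_{k_{2d}})\big)^2\\
&\le\|b\|_{\ell_2}^{2d}\big(\E\Tr(G_1^{2d})\big)^2\le\big(C\|b\|_{\ell_2}\big)^{2d}\ .
\end{align*}
Markov's inequality ends the proof.
\end{proof}

Let $\Omega_d$ be the event on which the matrices $X_1$ and $G_k,G'_k$ ($k\le d$) have operator norm at most $C$, and on which
\begin{equation}\label{good}
\|L_I\|_{2\to2}\le C\Big(\sum_{k\in I}a_k^2\Big)^{1/2}\quad\text{for all }I=[i,j]\text{ or }I=[i,\infty)\text{ with }i,j\le d+1\ .
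\end{equation}
For $C$ large enough, $\bp(\Omega_d^c)\le Cd^2e^{-d}$. So \textit{almost surely, $\Omega_d$ holds for all large $d$}. On $\Omega_d$ we have, for $1\le p\le\infty$, $1\le q\le2$ and $1\le K\le d$,
\begin{equation}\label{good-2}
\|T-L\|_{p\to p}\le C\ ,\qquad\|T\|_{2\to2}\le C\ ,\qquad\|L_{(K,\infty)}\|_{q\to q}\le C\,d^{\frac1q-\frac12}K^{\frac12-2H}\ .
\end{equation}

\begin{remark}\label{rk:deterministic}
For deterministic $V$, one has $\E\|T(V)\|_\infty\le C\|V\|_\infty$. To see this, take $B_k=a_kV$ and unit vectors $\xi,\xi'$. Given $(G'_k)$, the variable $\langle\xi,\sum_kG_kB_kG'_k\xi'\rangle$ is centered Gaussian, with variance at most $\frac1d\|\sum_kG'_kB_k^\ast B_kG'_k\|_\infty$. A net argument and Lemma \ref{lem:gauss}\,$(i)$ give the claim.
\end{remark}

The next lemma shows that the Ky Fan norm of order $R$ concentrates at speed $Rd$. This is also the order of the dimension of the set of matrices of rank $R$.

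\begin{lemma}\label{lem:conc}
Let $M\ge1$, and assume that $\sup_k\|B_k\|_\infty\le M$ and $\sum_k\|B_k\|_2^2\le M^2d$. Then for all $1\le R\le d$ and $\ep\in(0,1]$,
\[
\bp\Big(\big|\|\Phi(\bb)\|_{(R)}-\E\|\Phi(\bb)\|_{(R)}\big|>\ep R\Big)\le2\exp\big(-c\,\ep^2Rd/M^2\big)\ .
\]
\end{lemma}

\begin{proof}
We use the uniform Hanson--Wright inequality \cite[Theorem 2.4]{adamczak}. Let $g$ be a standard Gaussian vector, and let $(Q_W)$ be a family of real quadratic forms such that $\E Q_W(g)=0$, $|Q_W(\cdot)|\le w|\cdot|^2$ and $\E\sup_W|\nabla Q_W(g)|\le v$. The inequality states that $Z=\sup_WQ_W(g)$ satisfies
\[
\bp(|Z-\E Z|\ge t)\le2\exp\big(-c\min(t^2/v^2,t/w)\big)\ .
\]
By approximation, we may assume that only finitely many $B_k$ are nonzero. Write $g=(g_k,g'_k)_k=\sqrt d\,(G_k,G'_k)_k$. Then $\|\Phi(\bb)\|_{(R)}$ is the supremum, over contractions $W$ of rank at most $R$, of the centered forms
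\[
Q_W(g):=\frac1d\operatorname{Re}\sum_k\Tr\big(Wg_kB_kg'_k-Wg'_kB_kg_k\big)\ .
\]
Clearly $w=M/d$ is admissible. The gradient in $g'_k$ is the Hermitian part of $\frac1d(Wg_kB_k-B_kg_kW)$, and the gradient in $g_k$ has the same form. Now
\[
\sum_k\|Wg_kB_k\|_2^2\le dR\,\Big\|\sum_kG_kB_kB_k^\ast G_k\Big\|_\infty\ ,
\]
and similarly for the other three terms. By Lemma \ref{lem:gauss}\,$(i)$ we can take $v=CM\sqrt{R/d}$, and it remains to choose $t=\ep R$.
\end{proof}

\section{From the product L\'evy area to free stable laws}\label{sec:limit}

For $H<\frac12$ and $1\le q<\al$, we set
\begin{equation}\label{def-kappa}
\ka_{H,q}:=\frac{\Gamma(2H+1)\sin(\pi H)}{\big(4H\sin\frac\pi{4H}\big)^{2H}}\left(\frac{2\sin(\frac{\pi q}2)\,\Gamma(q)\,\Gamma(1-2Hq)}{\pi\,\Gamma(2+q-2Hq)}\right)^{1/q}\ .
\end{equation}
The constant in \eqref{intro-op} is $\ka_{H,1}$. Here is our main result.

\begin{theorem}\label{thm:main}
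Let $H\in(\frac14,\frac12]$ and $1\le p\le\infty$. Set $q:=\min(p,p')$, where $\frac1p+\frac1{p'}=1$. Almost surely, as $d\to\infty$:

\smallskip

\noindent
$(i)$ if $q>\frac1{2H}$, then $\limsup\|T^{(d)}\|_{p\to p}\le C$, for a constant $C$ depending only on $H$ and $p$;

\smallskip

\noindent
$(ii)$ if $q=\frac1{2H}$, then $\|T^{(d)}\|_{p\to p}\sim\beta\,(\log d)^{2H}$;

\smallskip

\noindent
$(iii)$ if $q<\frac1{2H}$, then $\|T^{(d)}\|_{p\to p}\sim\ka_{H,q}\,d^{\frac1q-2H}$.
\end{theorem}

Duality reduces the problem to $p\le2$. We will see that in cases $(ii)$ and $(iii)$, the norm is then asymptotically attained on matrices of rank one. To show that no other matrix does better, we compute the Ky Fan norms of $T(V)$ for all matrices $V$ of small rank, at all scales at once.

\subsection{The free stable law}

We recall some facts from \cite{bv,bnt}. Let $\nu'$ be a symmetric measure on $\R\setminus\{0\}$ that integrates $\min(1,y^2)$. There is a unique symmetric probability measure $\mu[\nu']$ whose Cauchy transform $\mathcal G$ satisfies
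\begin{equation}\label{R-transf}
z=\frac1{\mathcal G(z)}+\int\frac{y^2\,\mathcal G(z)}{1-y^2\,\mathcal G(z)^2}\,\nu'(\mathrm dy)\ ,\qquad\operatorname{Im}z>0\ .
\end{equation}
It is the freely infinitely divisible law with L\'evy measure $\nu'$. It depends continuously on the finite measure $\frac{y^2}{1+y^2}\nu'(\mathrm dy)$, for the weak topologies. If $\nu'$ is finite with bounded support, then $\mu[\nu']$ has compact support and its free cumulants are the moments of $\nu'$.

\smallskip

\textit{In this subsection and the next one we assume that $H<\frac12$, so that $1<\al<2$.} Let
\[
\nu(\mathrm dy):=\tfrac\al2|y|^{-1-\al}\,\mathrm dy\ ,\qquad\mu:=\mu[\nu]\ .
\]
Thus $\nu(|y|>\tau)=\tau^{-\al}$, and $\mu$ is a symmetric free stable law of index $\al$. For $u>0$, the law $\mu[u\nu]$ is the image of $\mu$ under $y\mapsto u^{2H}y$. Mellin transforms of free stable laws are computed in \cite{hk}; we derive the formula we need in the present normalization.

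\begin{lemma}\label{lem:moments}
For $1\le q<\al$, one has $\beta\,\big(\int|y|^q\mu(\mathrm dy)\big)^{1/q}=\ka_{H,q}$.
\end{lemma}

\begin{proof}
For $v>0$, write $\mathcal G(\imath v)=-\imath g$ with $g=\int\frac v{v^2+y^2}\mu(\mathrm dy)$. Then \eqref{R-transf} reads $v=g^{-1}-bg^{\al-1}$, where $b:=\frac{\pi\al}{2\sin(\pi\al/2)}$. The quantity $w:=\int\frac{y^2}{v^2+y^2}\mu(\mathrm dy)=1-vg$ thus equals $bg^\al$, whence $v=(1-w)(b/w)^{2H}$. The last expression is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. Two applications of Fubini's theorem give
\[
\frac\pi{2\sin(\frac{\pi q}2)}\int|y|^q\mu(\mathrm dy)=\int_0^\infty w\,v^{q-1}\mathrm dv=\frac1q\int_0^1v^q\,\mathrm dw=b^{2Hq}\,\frac{\Gamma(q)\Gamma(1-2Hq)}{\Gamma(2+q-2Hq)}\ .\qedhere
\]
\end{proof}

Let $\chi:(0,1)\to\R_+$ be the nonincreasing rearrangement of $|y|$ under $\mu$, and define
\[
\psi(u):=u^{2H-1}\int_0^u\chi(t)\,\mathrm dt\quad(0<u\le1)\ ,\qquad\psi(0):=\frac1{1-2H}\ .
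\]
Set $\omega_u:=u^{-1}\mu[u\nu]$ for $u>0$, and $\omega_0:=\nu$. The rearrangement of $|y|$ under $\omega_u$ is $t\mapsto u^{2H}\chi(ut)$ if $u>0$, and $t\mapsto t^{-2H}$ if $u=0$. Integrating it over $(0,1)$, we get
\begin{equation}\label{psi-omega}
\psi(u)=\int_0^\infty\min\big\{1,\omega_u(|y|>\tau)\big\}\,\mathrm d\tau\ ,\qquad0\le u\le1\ .
\end{equation}

\subsection{Insertions of small rank}

The central estimate is the following.

\begin{proposition}\label{prop:kyfan}
Let $H\in(\frac14,\frac12)$. For every $\ep>0$ there is $\theta\in(0,1)$ such that, almost surely for all large $d$, the inequality
\[
\Big|\|T(V)\|_{(R)}-\beta\,\psi(R/d)\,R^{1-2H}\|V\|_\al\Big|\le\ep\,R^{1-2H}\|V\|_\al
\]
holds for all $1\le R\le d$ and all $V\in\C^{d\times d}$ of rank at most $\theta R$.
\end{proposition}

We start with a single deterministic matrix $V$, of rank $r$ and with $\|V\|_\al=1$. Given $R\le d$, we set
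\[
B_k:=\beta^{-1}R^{2H}a_kV\ ,\qquad F(V):=\beta^{-1}R^{2H-1}\|L(V)\|_{(R)}=\frac1R\|\Phi(\bb)\|_{(R)}\ .
\]
Let $\cn(\tau)$ be twice the total number of singular values of the matrices $B_k$ that exceed $\tau$. For $M>1$, we split the singular value decomposition of each $B_k$ as $B_k^-+B_k^0+B_k^+$, according to whether the singular values lie in $(0,\frac1M]$, $(\frac1M,M]$ or $(M,\infty)$.

\begin{lemma}\label{lem:trunc}
For all $\tau,\eta>0$,
\begin{equation}\label{count}
\cn(\tau)\le CR\tau^{-\al}\ ,\qquad|\cn(\tau)-R\tau^{-\al}|\le\eta R\tau^{-\al}+C_\eta r\ ,
\end{equation}
\begin{equation}\label{small}
\sum_{k,i}s_i(B_k)^2\,\mathbf 1_{\{s_i(B_k)\le\tau\}}\le CR\tau^{2-\al}\ .
\end{equation}
Moreover $\E\|\Phi(\bb^-)\|_{(R)}\le CRM^{\frac\al2-1}$ and $\E\|\Phi(\bb^+)\|_1\le CRM^{1-\al}$. If $M$ exceeds some constant depending only on $H$, then $\|\Phi(\bb^+)\|_1\le CRM^{1-\al}$ on $\Omega_d$.
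\end{lemma}

\begin{proof}
Let $\mathfrak n(t):=\#\{m:\si_m>\beta t\}$. By Proposition \ref{prop:weyl}, we have $\mathfrak n(t)\le Ct^{-\al}$ and $|\mathfrak n(t)-t^{-\al}|\le\eta t^{-\al}+C_\eta$ for all $t>0$. Since
\[
\cn(\tau)=\sum_{i\le r}\mathfrak n\big(\tau R^{-2H}/s_i(V)\big)\qquad\text{and}\qquad\sum_{i\le r}s_i(V)^\al=1\ ,
\]
this proves \eqref{count}. The left-hand side of \eqref{small} is at most $\int_0^\tau t\,\cn(t)\,\mathrm dt$, which gives \eqref{small}. The bound on $\Phi(\bb^-)$ then follows from \eqref{phi-2}.

Next, $2\sum_k\|B_k^+\|_1=M\cn(M)+\int_M^\infty\cn(t)\,\mathrm dt\le CRM^{1-\al}$, and
\[
\|\Phi(\bb^+)\|_1\le2\sum_k\|G_k\|_\infty\|G'_k\|_\infty\|B_k^+\|_1\ .
\]
This gives the bound in expectation. If $B_k^+\ne0$, then $2k\le\cn(M)\le CdM^{-\al}$. For large $M$ only the indices $k\le d$ contribute, which gives the bound on $\Omega_d$.
\end{proof}

\begin{lemma}\label{lem:mean}
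The function $\psi$ is continuous on $[0,1]$. For every $\ep>0$ there is $\theta>0$ such that $|\E F(V)-\psi(R/d)|\le\ep$ for all $(d,R,V)$ as above with $r\le\theta R$.
\end{lemma}

\begin{proof}
Consider a sequence of triples $(d,R,V)$ along which $r/R\to0$ and $R/d\to u\in[0,1]$. In particular $R$ and $d$ tend to infinity. We claim that
\begin{equation}\label{claim}
\E F(V)\longrightarrow\psi(u)\ .
\end{equation}
Let us check that this implies the lemma. If $u_j\to u$, then \eqref{claim} allows us to choose, for each $j$, a triple for which $r/R$, $|R/d-u_j|$ and $|\E F(V)-\psi(u_j)|$ are at most $1/j$. Applying \eqref{claim} to these triples gives $\psi(u_j)\to\psi(u)$. So $\psi$ is continuous, and the second assertion follows from \eqref{claim} by extracting subsequences.

\smallskip

\textit{Step 1: reduction to a Wishart model.} Fix $M$. Let $\Pi$ be the orthogonal projection onto the sum of the ranges of $V$ and $V^\ast$, and let $Z:=\Pi^\perp\Phi(\bb^0)\Pi^\perp$. The matrix $\Phi(\bb^0)-Z$ has rank at most $4r$ and Hilbert--Schmidt norm at most $\|\Phi(\bb^0)\|_2$. By \eqref{phi-2} and \eqref{small}, its expected trace norm is $O(\sqrt{rR})=o(R)$. With Lemma \ref{lem:trunc}, we get
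\begin{equation}\label{reduc}
\limsup\Big|\E F(V)-\frac1R\E\|Z\|_{(R)}\Big|\le C\big(M^{\frac\al2-1}+M^{1-\al}\big)\ .
\end{equation}
As $B_k^0=\Pi B_k^0\Pi$, we can write $Z=Y\hat BY^\ast$, where
\[
Y:=\big[\,\Pi^\perp G_1\Pi\ \ \Pi^\perp G'_1\Pi\ \ \Pi^\perp G_2\Pi\ \cdots\,\big]\ ,\qquad\hat B:=\bigoplus_k\begin{pmatrix}0&B_k^0\\-B_k^0&0\end{pmatrix}\ .
\]
By unitary invariance, $Y$ is a matrix with $D:=d-\rk\Pi\sim d$ rows and independent circular complex Gaussian entries of variance $1/d$. We restrict $\hat B$ and $Y$ to the sum of the ranges of $\hat B$ and $\hat B^\ast$. By \eqref{count}, $Y$ then has $O(R)$ columns, so each moment of $\|Y\|_\infty$ is bounded.

Every word of odd length in $\hat B,\hat B^\ast$ has trace zero, because of the block structure. If $\nu_M$ denotes the restriction of $\nu$ to $\{\frac1M<|y|\le M\}$, then \eqref{count} gives
\begin{equation}\label{cumul}
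\frac1R\Tr|\hat B|^{2\ell}\longrightarrow\int y^{2\ell}\,\nu_M(\mathrm dy)\ ,\qquad\ell\ge1\ .
\end{equation}

\smallskip

\textit{Step 2: moments.} Let $\zeta$ be the cycle $(1\,2\cdots2m)$, and let $\#\pi$ be the number of cycles of a permutation $\pi$. Put $W_j:=\hat B$ for odd $j$ and $W_j:=\hat B^\ast$ for even $j$. Wick's formula reads
\[
\frac1R\,\E\Tr(ZZ^\ast)^m=\frac1{R\,d^{2m}}\sum_{\pi\in\mathfrak S_{2m}}D^{\#(\zeta\pi^{-1})}\prod_{(j_1\cdots j_\ell)\text{ cycle of }\pi}\Tr(W_{j_1}\cdots W_{j_\ell})\ .
\]
Each trace on the right is $O(R)$, so the term indexed by $\pi$ is
\[
O\big((R/d)^{\#\pi-1}\,d^{\,\#\pi+\#(\zeta\pi^{-1})-2m-1}\big)\ .
\]
The last exponent is nonpositive. It vanishes exactly when the cycles of $\pi$ are the blocks of a non-crossing partition, taken in increasing order \cite[Lecture 23]{nica-speicher}. Only the partitions whose blocks all have even size contribute. In such a partition, consecutive elements of a block $\mathfrak b$ have opposite parities, and the corresponding trace is $\Tr|\hat B|^{|\mathfrak b|}$. By \eqref{cumul}, the symmetry of $\nu_M$ and the moment--cumulant formula,
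\[
\frac1R\,\E\Tr(ZZ^\ast)^m\longrightarrow\sum_{\pi\in NC(2m)}u^{\#\pi-1}\prod_{\mathfrak b\in\pi}\int y^{|\mathfrak b|}\,\nu_M(\mathrm dy)=\int y^{2m}\,\omega_{u,M}(\mathrm dy)\ ,
\]
where $\omega_{u,M}:=u^{-1}\mu[u\nu_M]$ for $u>0$ and $\omega_{0,M}:=\nu_M$.

The gradient of $\Tr(ZZ^\ast)^m$ with respect to $Y$ is a sum of $4m$ matrices of rank $O(R)$ and operator norm at most $M^{2m}\|Y\|_\infty^{4m-1}$. By the Gaussian Poincar\'e inequality, the variance of $\frac1R\Tr(ZZ^\ast)^m$ is $O(1/(Rd))$, so these variables converge in probability. Since $\omega_{u,M}$ has compact support, the method of moments applies to the finite measures $\frac1R\sum_is_i(Z)^2\,\der_{s_i(Z)^2}$. We conclude that for almost every $\tau>0$,
\begin{equation}\label{nZ}
n_Z(\tau):=\frac1R\#\{i:s_i(Z)>\tau\}\longrightarrow\omega_{u,M}(|y|>\tau)\quad\text{in probability}\ .
\end{equation}

\smallskip

\textit{Step 3: removal of the truncation.} Split the singular values of $\hat B$ at the level $\tau$. The large ones contribute to $Z$ a matrix of rank at most $\cn(\tau)$. By \eqref{phi-2} and \eqref{small}, the others contribute a matrix whose squared Hilbert--Schmidt norm has mean at most $CR\tau^{2-\al}$. Hence $\E n_Z(\tau)\le C\tau^{-\al}$, with $C$ independent of $M$, and the limit in \eqref{nZ} obeys the same bound. By dominated convergence,
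\[
\frac1R\E\|Z\|_{(R)}=\int_0^\infty\E\min\{1,n_Z(\tau)\}\,\mathrm d\tau\longrightarrow\int_0^\infty\min\big\{1,\omega_{u,M}(|y|>\tau)\big\}\,\mathrm d\tau\ .
\]
By the continuity of $\nu'\mapsto\mu[\nu']$, we have $\omega_{u,M}(|y|>\tau)\to\omega_u(|y|>\tau)$ for almost every $\tau$ as $M\to\infty$. So the last integral tends to $\psi(u)$, by dominated convergence and \eqref{psi-omega}. Together with \eqref{reduc}, this proves \eqref{claim}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kyfan}]
It is enough to obtain the inequality with $C\ep$ in place of $\ep$, for $\ep\le\frac14$. Choose $M$ so large that Lemma \ref{lem:trunc} bounds $\|\Phi(\bb^+)\|_1$ by $\ep R$, both in expectation and on $\Omega_d$. By \eqref{small}, we may also assume that Lemma \ref{lem:conc} applies to $\bb^-+\bb^0$. Let $\theta$ be at most the value given by Lemma \ref{lem:mean}. Then every deterministic $V$ with $\|V\|_\al=1$ and $\rk V\le\theta R$ satisfies
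\begin{equation}\label{one-V}
\bp\big(\Omega_d\cap\{|F(V)-\psi(R/d)|>4\ep\}\big)\le2e^{-c_\ep Rd}\ ,
\end{equation}
where $c_\ep>0$ does not depend on $\theta$.

Assume that $r:=\lfloor\theta R\rfloor\ge1$, and let $\Sigma$ be the set of matrices of rank at most $r$ with $\|V\|_\al=1$. Its elements can be written $U\Delta W^\ast$, with $(d\times r)$-isometries $U,W$ and a real diagonal matrix $\Delta$. Take $\frac\ep3$-nets for $U$ and $W$ in operator norm, and for $\Delta$ in $\ell_\al$-norm. The volumetric bound then yields an $\ep$-net $\Sigma_0\subset\Sigma$ for $\|\cdot\|_\al$ with
\[
|\Sigma_0|\le(9/\ep)^{4dr+r}\le(9/\ep)^{5\theta Rd}\ .
\]
For $\theta$ small enough, this is at most $e^{c_\ep Rd/2}$. We sum \eqref{one-V} over $\Sigma_0$, $R$ and $d$, and apply the Borel--Cantelli lemma. Almost surely, for all large $d$ and all $R$, we get $|F-\psi(R/d)|\le4\ep$ on $\Sigma_0$.

Now $F$ is a seminorm on $\C^{d\times d}$. Let $F^\ast$ be its supremum over $\Sigma$. If $V\in\Sigma$ and $V_0\in\Sigma_0$ satisfy $\|V-V_0\|_\al\le\ep$, then $V-V_0$ is the sum of two matrices of rank at most $r$ and norm at most $\ep$. Hence $|F(V)-F(V_0)|\le2\ep F^\ast$. This gives first $F^\ast\le2(\max\psi+1)$, and then $|F-\psi(R/d)|\le C\ep$ on $\Sigma$.

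It remains to pass from $L$ to $T$. On $\Omega_d$, every $V\in\Sigma$ satisfies
\[
\|X_1VX_1\|_{(R)}\le C\|V\|_1\le C\theta^{1-2H}R^{1-2H}\ ,
\]
which is at most $\ep R^{1-2H}$ for small $\theta$.
\end{proof}

We draw two consequences. The first one is a weak-type inequality, valid without any restriction on the rank.

\begin{proposition}\label{prop:weak}
Let $H\in(\frac14,\frac12)$. The following statements hold almost surely.

\smallskip

\noindent
$(i)$ For all large $d$, all $V\in\C^{d\times d}$ and all $R\le d$,
\begin{equation}\label{weak}
s_R\big(T^{(d)}(V)\big)\le C\,R^{-2H}\|V\|_{\frac1{2H}}\ .
\end{equation}

\noindent
$(ii)$ Let $V_d\in\C^{d\times d}$ be any sequence, possibly depending on the paths, such that $\|V_d\|_{\frac1{2H}}=1$ and $\rk V_d=o(d)$. Then the empirical distribution of the singular values of $\beta^{-1}d^{2H}T^{(d)}(V_d)$ converges to the law of $|y|$ under $\mu$. Moreover $\|T^{(d)}(V_d)\|_q\sim\ka_{H,q}\,d^{\frac1q-2H}$ for every $1\le q<\frac1{2H}$.
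\end{proposition}

\begin{proof}
$(i)$ Let $\|V\|_\al=1$ and $\la_i:=s_i(V)$, with $\la_i:=0$ for $i>d$. Take $\ep,\theta$ as in Proposition \ref{prop:kyfan}. We apply that proposition to the part of $V$ that carries its $\lfloor\theta R\rfloor$ largest singular values, and the bound $\|T\|_{2\to2}\le C$ to the rest. This gives
\begin{equation}\label{split}
\|T(V)\|_{(R)}\le\big(\beta\psi(R/d)+\ep\big)R^{1-2H}+CR\,e_R\ ,\qquad e_R:=\Big(\frac1R\sum_{i>\theta R}\la_i^2\Big)^{1/2}\ .
\end{equation}
As $\la_i\le i^{-2H}$, we have $\sum_{i>\theta R}\la_i^2\le(\theta R)^{-2H(2-\al)}=(\theta R)^{1-4H}$. We take $\ep=1$ and use $s_R(\cdot)\le\frac1R\|\cdot\|_{(R)}$.

$(ii)$ Set $\chi_d(u):=\beta^{-1}d^{2H}s_{\lceil ud\rceil}(T(V_d))$. By \eqref{weak}, $\chi_d(u)\le Cu^{-2H}$. Proposition \ref{prop:kyfan}, applied with $R=\lceil ud\rceil$ along a sequence $\ep\to0$, shows that $\int_0^u\chi_d\to\int_0^u\chi$ for every $u\in(0,1]$. These primitives are concave, so $\chi_d\to\chi$ almost everywhere. By dominated convergence, the convergence also holds in $L^q(0,1)$ for $q<\al$. Lemma \ref{lem:moments} identifies the constant.
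\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We return to $H\in(\frac14,\frac12]$ and work on $\Omega_d$. By \eqref{series}, $\|L\|_{p\to p}=\|L\|_{p'\to p'}$. By \eqref{good-2}, the norms of $T$ and $L$ on $S_p$ and on $S_{p'}$ therefore all agree up to an additive constant, and we may estimate any one of them.

\subsubsection{The case $q>\al$}

Let $I_j:=[2^j,2^{j+1})\cap[1,d]$. The triangle inequality gives $\|L_{I_j}\|_{1\to1}\le C2^{j(1-2H)}$, and \eqref{good} gives $\|L_{I_j}\|_{2\to2}\le C2^{j(\frac12-2H)}$. By complex interpolation, $\|L_{I_j}\|_{q\to q}\le C2^{j(\frac1q-2H)}$, which is summable in $j$. The remainder satisfies $\|L_{(d,\infty)}\|_{q\to q}\le Cd^{\frac1q-2H}$ by \eqref{good-2}. This proves $(i)$.

\subsubsection{The case $q<\al$}

Here $H<\frac12$. We prove a little more, namely
\begin{equation}\label{mixed}
\|T\|_{q_0\to q}\sim\ka_{H,q}\,d^{\frac1q-2H}\qquad\text{for all }q_0,q\in[1,\al)\ .
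\end{equation}
The lower bound is Proposition \ref{prop:weak}\,$(ii)$ for matrices of rank one. For the upper bound, let $V_d$ be a maximizer with $\|V_d\|_{q_0}=1$. Write $V_d=V'_d+V''_d$, where $V'_d$ carries the $\lceil\sqrt d\,\rceil$ largest singular values. Since $\|V'_d\|_\al\le1$, Proposition \ref{prop:weak}\,$(ii)$ gives $\|T(V'_d)\|_q\le(\ka_{H,q}+o(1))\,d^{\frac1q-2H}$. On the other hand, \eqref{weak} gives
\[
\|T(V''_d)\|_q\le Cd^{\frac1q-2H}\|V''_d\|_\al\ ,\qquad\text{with}\quad\|V''_d\|_\al\le d^{\frac12(\frac1\al-\frac1{q_0})}\longrightarrow0\ .
\]
This proves \eqref{mixed}, and hence $(iii)$.

\subsubsection{The case $q=\al$: lower bound}

Let $E_{11}$ be the projection onto the first basis vector, and let $K:=\lfloor d/\log d\rfloor$. Removing the first row and column of $L_{[1,K]}(E_{11})$ leaves a matrix $Y\hat BY^\ast$, as in the proof of Lemma \ref{lem:mean}. Here $\hat B$ has singular values $\si_1,\dots,\si_{2K}$, and $Y$ is a $((d-1)\times2K)$-matrix of independent complex Gaussian variables of variance $1/d$. Since $K=o(d)$, Bernstein's inequality and a net show that $\|Y^\ast Y-\mathrm{Id}\|_\infty\to0$ almost surely. By Proposition \ref{prop:weyl},
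\[
\|L_{[1,K]}(E_{11})\|_\al\ge(1-o(1))\Big(\sum_{m\le2K}\si_m^\al\Big)^{1/\al}\sim\beta(\log d)^{2H}\ .
\]
By \eqref{good-2}, $\|L_{(K,\infty)}(E_{11})\|_\al\le C(\log d)^{2H-\frac12}$, which is negligible.

\subsubsection{The case $q=\al$: upper bound}

Assume first that $H=\frac12$, so that $q=1$ and $\beta=\frac1\pi$. The Cauchy--Schwarz inequality for rows and columns of matrices gives
\[
\|L_{[1,d]}\|_{1\to1}=\|L_{[1,d]}\|_{\infty\to\infty}\le2\,\Big\|\sum_{k\le d}a_kG_k^2\Big\|_\infty^{1/2}\Big\|\sum_{k\le d}a_k(G'_k)^2\Big\|_\infty^{1/2}\ .
\]
We apply Lemma \ref{lem:gauss}\,$(i)$ with $B_k=\sqrt{a_k}\,\mathrm{Id}$ and arbitrarily small $\ep$. Almost surely, the right-hand side is at most $(2+o(1))\sum_{k\le d}a_k\sim\frac1\pi\log d$. The remainder $L_{(d,\infty)}$ is bounded by \eqref{good-2}.

\smallskip

Assume now that $H<\frac12$. Fix $\ep>0$, and let $\|V\|_\al=1$. By the continuity of $\psi$, there is $\eta>0$ such that $\beta\psi+\ep\le(\beta+2\ep)\psi(0)$ on $[0,\eta]$. Set $w_m:=\int_{m-1}^mt^{-2H}\mathrm dt$, so that $\psi(0)R^{1-2H}=\sum_{m\le R}w_m$. The sequences $(w_m)$ and $(e_m)$ are nonincreasing, and \eqref{split} implies
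\[
\sum_{m\le R}s_m(T(V))\le\sum_{m\le R}\big((\beta+2\ep)w_m+Ce_m\big)\qquad\text{for all }R\le\eta d\ .
\]
The $\ell_\al$-norm is monotone for weak majorization. Therefore
\[
\Big(\sum_{m\le\eta d}s_m(T(V))^\al\Big)^{1/\al}\le(\beta+2\ep)(\log d+C)^{2H}+C\Big(\sum_{m\ge1}e_m^\al\Big)^{1/\al}\ .
\]
The last sum is bounded uniformly in $V$ and $d$. Indeed, grouping the indices dyadically and using $\al/2<1$,
\[
\sum_{m\ge1}e_m^\al\le\sum_{j\ge0}2^{j(1-\frac\al2)}\sum_{\ell\ge0:\ 2^{\ell+1}>\theta2^j}2^{\frac{\ell\al}2}\la_{2^\ell}^\al\le C_\theta\sum_{\ell\ge0}2^\ell\la_{2^\ell}^\al\le2C_\theta\ .
\]
Finally, \eqref{weak} gives $\sum_{m>\eta d}s_m(T(V))^\al\le C_\eta$. Hence $\limsup(\log d)^{-2H}\|T\|_{\al\to\al}\le\beta+2\ep$, which completes the proof of $(ii)$.\qed

\begin{remark}
For $p=\infty$, the proof provides an explicit near-maximizer. Let $V$ be a unitary matrix such that $L(E_{11})V\ge0$. By \eqref{series}, the entry $L(V)(1,1)$ equals $-\|L(E_{11})\|_1$. So this single entry of $\int_0^1X_uV\,\mathrm dX_u$ is already equivalent, in modulus, to $\|T\|_{\infty\to\infty}$.
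\end{remark}

\begin{remark}
For $H=\frac12$, the It\^o and Stratonovich versions of $T$ differ by the map $V\mapsto\frac1{2d}\Tr(V)\,\mathrm{Id}$ (see \cite{deya}), which has norm $\frac12$ on every $S_p$. Theorem \ref{thm:main} therefore holds for the It\^o version as well.
\end{remark}

\subsection{Roughness constant and tracial moments}

The definition of a product L\'evy area in \cite{deya} requires a bound that is uniform over time intervals. For the norm of $S_p$ and $0<\ga<H$, the best constant in such a bound is
\[
\mathfrak c^{(d)}_{p,\ga}:=\sup_{0\le s<t\le1}\frac{\|T^{(d)}_{st}\|_{p\to p}}{(t-s)^{2\ga}}\ .
\]

\begin{corollary}
Let $H\in(\frac14,\frac12]$ and $0<\ga<H$. In case $(i)$ of Theorem \ref{thm:main}, each moment of $\mathfrak c^{(d)}_{p,\ga}$ is bounded in $d$. In cases $(ii)$ and $(iii)$, $\mathfrak c^{(d)}_{p,\ga}$ has the same equivalent as $\|T^{(d)}\|_{p\to p}$, in probability.
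\end{corollary}

\begin{proof}
For $d\geq 2$, let $n_d$ be $1$ in case $(i)$ and the stated equivalent otherwise. The variables $\|L\|_{p\to p}/n_d$ are tight. Since $L$ is a vector-valued Gaussian chaos of order two, the moments of its norm are equivalent, with universal constants \cite[Section 3.2]{lt}. By the Paley--Zygmund inequality, each moment of $\|L\|_{p\to p}/n_d$, and hence of $\|T\|_{p\to p}/n_d$, is bounded in $d$.

The map $T_{st}$ has the law of $(t-s)^{2H}T$, and Chen's identity gives
\[
\|T_{st}-T_{su}-T_{ut}\|_{p\to p}\le\|X_u-X_s\|_\infty\|X_t-X_u\|_\infty\ .
\]
The proof of Kolmogorov's criterion for rough paths \cite[Theorem 3.1]{friz-hairer} uses only this inequality and the moment bounds. It shows that for $\ga<\ga'<H$, the moments of $\mathfrak c^{(d)}_{p,\ga'}/n_d$ and of the $\ga'$-H\"older norm of $X$ (for $\|\cdot\|_\infty$) are bounded in $d$. This settles case $(i)$.

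In the other cases, it follows that the functions $(s,t)\mapsto\|T_{st}\|_{p\to p}/n_d$ have tight $\ga'$-H\"older norms. Their pointwise convergence in probability to $(t-s)^{2H}$ is therefore uniform. The pairs with $t-s\le\eta$ contribute at most $\eta^{2(\ga'-\ga)}\mathfrak c^{(d)}_{p,\ga'}$ to $\mathfrak c^{(d)}_{p,\ga}$. So $\mathfrak c^{(d)}_{p,\ga}/n_d$ converges in probability to $\sup_{s<t}(t-s)^{2H-2\ga}=1$.
\end{proof}

In \cite{deya}, the limits of integrals as $d\to\infty$ are taken in the sense of normalized traces of powers. If the insertion is allowed to anticipate, only the moments of low order remain bounded.

\begin{corollary}
Let $H\in(\frac14,\frac12)$ and $1\le p<\infty$. Almost surely, the quantity
\[
\sup_{\|V\|_\infty\le1}\ \frac1d\Tr\Big|\int_0^1X^{(d)}_uV\,\mathrm dX^{(d)}_u\Big|^p
\]
stays bounded if $p\le\frac1{1-2H}$, and is equivalent to $\ka_{H,1}^p\,d^{\,p(1-2H)-1}$ if $p>\frac1{1-2H}$.
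\end{corollary}

\begin{proof}
The quantity equals $\frac1d\|T\|_{\infty\to p}^p$. By \eqref{series} and \eqref{good-2}, $\|T\|_{\infty\to p}=\|T\|_{p'\to1}+O(d^{1/p})$. If $p>\frac1{1-2H}$, then $p'<\al$ and \eqref{mixed} applies. If $p=\frac1{1-2H}$, then $p'=\al$, and \eqref{weak} gives $\|T\|_{\al\to1}\le Cd^{1-2H}=Cd^{1/p}$. Smaller values of $p$ follow from H\"older's inequality.
\end{proof}

\subsection{About the case $d=\infty$ and the remaining questions}

Let $X^{(\infty)}$ be a non-commutative fractional Brownian motion on $[0,1]$, that is, a semicircular process with the covariance of $x$. Let $(\cm,\vp)$ be the tracial von Neumann algebra generated by $X^{(\infty)}$ and one further semicircular element that is free from it. With $X^{(\infty,n)}$ the dyadic linear interpolation of $X^{(\infty)}$, set
\[
\mathcal T_n(V):=\int_0^1X^{(\infty,n)}_uV\,\mathrm dX^{(\infty,n)}_u\ .
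\]
In \cite{ds3}, such approximations are shown to converge on polynomials in the past of the process. Without adaptedness, the range \eqref{window} appears again.

\begin{proposition}
Let $H\in(\frac14,\frac12]$ and $1\le p\le\infty$. If $\frac1{2H}<p<\frac1{1-2H}$, then $\mathcal T_n$ converges in the norm of bounded operators on $L^p(\cm)$. Otherwise, the norm of $\mathcal T_n$ on $L^p(\cm)$ tends to infinity.
\end{proposition}

\begin{proof}
We remove the bounded map $V\mapsto\frac12X^{(\infty)}_1VX^{(\infty)}_1$ and call $\mathcal L_n$ the remaining map, which is associated with the kernel $A_n$. By duality, we may assume that $p\le2$.

By \eqref{dyadic}, $\mathcal L_{n+1}-\mathcal L_n$ has the form $V\mapsto\sum_{k\le2^n}b_k(z_kVz'_k-z'_kVz_k)$, with free standard semicircular elements $z_k,z'_k$ and $0\le b_k\le2^{-2Hn}$. Its norm on $L^1$ is at most $C2^{n(1-2H)}$, and its norm on $L^2$ is at most $C2^{n(\frac12-2H)}$. For the latter bound, apply Lemma \ref{lem:gauss}\,$(ii)$ to polynomials in independent GUE matrices, let $d\to\infty$ using their almost sure asymptotic freeness, and conclude by density. Interpolation gives the bound $C2^{n(\frac1p-2H)}$ on $L^p$, which is summable when $p>\al$.

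For the converse, write $A_n=\sum_{i,j\le N}Q(i,j)\,f_i\otimes f_j$ with $(f_i)$ orthonormal in $\ch$, and let $z_i$ now denote the semicircular element associated with $f_i$. Let $e\in\cm$ be a projection of trace $\tau$ that is free from $X^{(\infty)}$. Then $\mathcal L_n(e)=YQY^\ast$ with $Y:=[\,z_1e\ \cdots\ z_Ne\,]$. By freeness,
\[
\vp\big(|ez_iz_je-\mathbf 1_{\{i=j\}}e|^2\big)=\tau^2\ .
\]
We equip $M_N(e\cm e)$ with the trace $\Tr\otimes\,\tau^{-1}\vp$. As $\tau\to0$, the element $|Y|$ stays bounded and its $L^2$-distance to the unit tends to zero. Consequently
\[
\frac{\|\mathcal L_n(e)\|_{L^p(\cm)}}{\|e\|_{L^p(\cm)}}=\big\|\,|Y|\,Q\,|Y|\,\big\|_{L^p(M_N(e\cm e))}\longrightarrow\|Q\|_p=\|A_n\|_p\ .
\]
If $p\le\al$, then $\liminf_n\|A_n\|_p\ge\|A\|_p=\infty$ by Proposition \ref{prop:weyl}.
\end{proof}

The values of $H$ left aside raise no similar question. For $H>\frac12$, Young's estimate bounds $\|T\|_{p\to p}$, for every $p$, by a multiple of the square of a H\"older norm of $X$ measured with $\|\cdot\|_\infty$. By Kolmogorov's criterion, the moments of that norm are bounded in $d$. For $H\le\frac14$, the approximations that define the canonical area no longer converge \cite{coutin-qian}.

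Two points are not settled here. Inside the range \eqref{window}, we have shown that $\|T^{(d)}\|_{p\to p}$ is bounded, but not that it converges. For $H=\frac12$, we do not know whether the weak-type inequality \eqref{weak} holds, since our treatment of the large singular values in Lemma \ref{lem:trunc} requires $\al>1$.

\end{document}
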